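\documentclass{ifacconf}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rot}{\operatorname{rot}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Bounds on the rotation of time-optimal controls for two-input driftless 3D systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a driftless system on a three-dimensional manifold whose two controlled vector fields are smooth, linearly independent, and bracket-generating of step at most $s$. When the control takes values in a square, we prove that, locally, a short time-optimal bang-bang trajectory whose two inputs switch in turn has at most $Cs$ arcs, where $C$ is an absolute constant. More generally, when the control set is any centrally symmetric convex body, the pair of switching functions of a short normal time-optimal trajectory makes at most $Cs$ net turns around the origin. No genericity or analyticity is assumed. Polynomial examples show that the linear growth in $s$ is sharp and that, from step four on, no bound follows from local optimality alone.
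\end{abstract}

\end{frontmatter}

\section{Introduction}

How complicated a time-optimal control can be on a short interval depends on the Lie brackets of the system. Most known bounds require a prescribed list of brackets to be independent, and they say nothing where this fails. We show that one feature of the optimal control, its rotation, can be bounded for every bracket-generating distribution of planes in dimension three, in terms of the step alone.

The systems under consideration are
\be\label{eq:intro}
\dot q=u_1X_1(q)+u_2X_2(q),\qquad (u_1,u_2)\in[-1,1]^2,
\ee
on a three-dimensional manifold. \cite{Sig} proved that near a generic point short time-optimal trajectories have at most five arcs. Lemma~1 of that paper treats the bang-bang trajectories along which both inputs switch, and assumes only that $X_1,X_2$ span a contact distribution. Its proof shows that the two inputs then switch in turn. The control therefore goes round the square in a fixed direction, and five arcs amount to one turn. We ask how many turns are possible when the contact assumption is dropped.

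Beyond the contact case, bounds are known for some nilpotent models of step three. Unless one input is constantly $\pm1$, an optimal bang-bang trajectory has at most 7 arcs for the flat Martinet structures of \cite{BBLDS} and at most 12 arcs on the Cartan group (\cite{ALDS}). These results, like that of \cite{Sig}, rest on the second-order condition of \cite{AG}. Trajectories with one constant input belong to the single-input theory (see \cite{AS}), and in dimension four they can chatter (\cite{LZ}).

If the square is replaced by a disc, the question concerns the rotation of the velocity of a sub-Riemannian length minimizer. Corners are excluded by \cite{HLD}, and a class of spirals by \cite{MS}. Minimizers of analytic 3D structures are $\mathcal{C}^1$ (\cite{BFPR}), and Besov regularity in any dimension is proved in \cite{LDL}. These results concern the regularity of each single minimizer. The closest quantitative estimate that we know is in \cite{CJMRSSS}, where, for a specific polynomial structure and specific endpoints, a study of loops bounds the total curvature of a hypothetical normal minimizer by $6\pi$.

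Our main result, Theorem~\ref{t:main}, holds whenever $X_1,X_2$ are smooth, independent, and of step at most $s$, and the control set is a centrally symmetric convex body. It states that, locally, the switching functions of a short normal time-optimal trajectory rotate by at most $Cs$, with $C$ an absolute constant. The same bound holds for the control itself when it is continuous, also in the abnormal case. For \eqref{eq:intro}, a short optimal trajectory whose inputs switch in turn thus has at most $Cs$ arcs.

Theorem~\ref{t:sharp} shows that $2(s-1)/\pi$ such arcs can occur for every even $s\ge4$, so the order of growth is exact. It also shows that in step five no bound holds if the two inputs may switch in any order. Finally, in step four there are already locally optimal trajectories with arbitrarily many turns, so second-order conditions cannot give the result.

We use instead the cut-and-correct technique of \cite{LM} and \cite{HLD}. The error made by a cut is a weighted area, as in \cite{CJMRSSS}. We correct it by running many times around a small circle, an idea that we take from \cite{Pet}. The linear dependence on $s$ comes from counting the loops of the trajectory at all scales together. We charge them to the increments of a central index, in the sense of Wiman--Valiron theory (\cite{Hay}), attached to the size of the balls described by \cite{NSW}. The secant argument of \cite{Hopf} then converts the number of loops into a bound on the rotation.

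\section{The time-optimal problem and two necessary conditions for optimality}

Let $X_1,X_2$ be smooth vector fields on a smooth three-dimensional manifold $M$. Let $U\subset\RR^2$ be compact and convex, with nonempty interior and $U=-U$. We consider the time-optimal problem for
\be\label{eq:sys}
\dot q=X(u)(q),\qquad X(u)=u_1X_1+u_2X_2,\quad u\in U.
\ee
We write $X_\pm=X_1\pm X_2$ and $X_{12}=[X_1,X_2]$. The \emph{step} at $q$ is the least $s$ such that the brackets of length at most $s$ of $X_1,X_2$ span $T_qM$.

If $v:[0,T']\to\RR^2\setminus\{0\}$ is continuous and $\theta$ is a continuous determination of its argument, we set
\[\rot(v)=\max\theta-\min\theta.\]
An invertible linear map of the plane changes $\rot(v)$ by at most $\pi$. By John's ellipsoid theorem, after a linear change of the inputs we may therefore assume that
\[\{|u|\le1\}\subset U\subset\{|u|\le\sqrt2\}.\]
The square and the unit disc already satisfy this. Norms and lengths in the plane are always Euclidean.

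\subsection{First-order conditions: the switching functions}

By the Pontryagin maximum principle (see \cite{ASbook}), a time-optimal trajectory $q:[0,T']\to M$ has an \emph{extremal lift}. This is an absolutely continuous curve $\lambda(t)\in T^*_{q(t)}M\setminus\{0\}$ with two properties. First, for every smooth vector field $Y$,
\be\label{eq:adj}
\tfrac{d}{dt}\la\lambda,Y\ra=\la\lambda,[X(u(t)),Y]\ra\quad\mbox{a.e.}
\ee
Second, setting $\phi_\star=\la\lambda,X_\star\ra$ and $\phi=(\phi_1,\phi_2)$, there is a constant $H\ge0$ such that
\[\la\phi(t),u(t)\ra=\max_{v\in U}\la\phi(t),v\ra=H\quad\mbox{a.e.}\]
The lift is \emph{normal} if $H>0$, in which case we take $H=1$, so that $1/\sqrt2\le|\phi|\le1$. Otherwise it is \emph{abnormal} and $\phi\equiv0$. By \eqref{eq:adj},
\be\label{eq:phi}
\dot\phi=\phi_{12}\,(-u_2,u_1).
\ee
Since $u(t)\in\partial U$ a.e., abnormal lifts satisfy $\phi_{12}\equiv0$.

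When $U=[-1,1]^2$, the \emph{bang arcs} are the maximal intervals on which $\phi_1\phi_2\neq0$, and a trajectory made of finitely many of them is \emph{bang-bang}. We call it \emph{alternating} if its arcs are separated by switches of $u_1$ and of $u_2$ in turn. Then $\phi$ visits the quadrants in cyclic order, so an alternating trajectory with $N$ arcs satisfies
\be\label{eq:alt}
\rot(\phi)\ge (N-2)\pi/2.
\ee

\subsection{Reduction to planar paths}

Until the end of Section~\ref{s:bound} we work near a point $q_0$ where $X_1,X_2$ are independent and the step is at most $s$. Set $d=s-2$. All trajectories start in a small neighborhood of $q_0$ and have duration at most $T$, and all paths have length $O(T)$.

The letters $C,c$ denote positive \emph{absolute} constants, which may change from line to line. The constants in $O(\cdot)$ may depend on the system. We write $o(1)$ for a quantity that tends to zero as $T\to0$ and the neighborhood shrinks, uniformly with respect to trajectories, lifts, and paths. In particular, $o(1)$ absorbs any factor depending only on $d$.

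Choose coordinates $(x,z)\in\RR^2\times\RR$ with $X_i(q_0)=\partial_{x_i}$. The span of $X_1,X_2$ has a frame
\[Y_i=\partial_{x_i}+A_i(x,z)\partial_z,\qquad [Y_1,Y_2]=B\,\partial_z.\]
Along trajectories, $\dot x=u+o(1)$. Conversely, a Lipschitz path of length $\ell$ in the $x$-plane has a unique horizontal lift with given initial height, and this lift can be run in time at most $(1+o(1))\ell$. By Gronwall's lemma, two lifts whose initial heights differ by $\delta$ have heights differing by $(1+o(1))\delta$ throughout. Their minimal running times differ by $O(|\delta|)$.

Along a trajectory with an abnormal lift we have $B\equiv0$. For a normal lift, set $\mu=\la\lambda(0),\partial_z\ra$. By \eqref{eq:adj} and Gronwall's lemma, $\la\lambda,\partial_z\ra=(1+o(1))\mu+o(1)$. Since $X_{12}$ equals $(1+o(1))B\partial_z$ plus a bounded combination of $X_1,X_2$,
\be\label{eq:phi12}
\phi_{12}(t)=(1+o(1))\,\mu B(q(t))+O(1).
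\ee
This has two consequences on an interval $I=[a,b]$. If $|\mu|\int_I|B(q(t))|\,dt\le1/10$, then \eqref{eq:phi} gives $\la\phi(a),u(t)\ra\ge4/5-o(1)$ a.e.\ on $I$, and hence
\be\label{eq:weak}
\la\phi(a),x(t)-x(a)\ra\ge(t-a)/2,\qquad t\in I.
\ee
If $|B(q(t))-\beta|\le\eta|\beta|$ on $I$, with $\mu\beta\ne0$ and $\eta\le1$, then $|\int_I\phi_{12}u\,dt|=|\phi(b)-\phi(a)|\le2$ gives
\be\label{eq:strong}
|x(b)-x(a)|\le\frac{3}{|\mu\beta|}+(2\eta+o(1))|I|.
\ee

Let $P\neq0$ be a polynomial on $\RR^2$ with homogeneous components $P_k$, and let $|P_k|$ be the maximum modulus of $P_k$ on the unit circle. Set
\[\cM_P(r)=\max_k|P_k|r^k,\qquad \cS_P(r)=\max_{|\xi|\le r}|P(\xi)|.\]
The \emph{central index} $\nu_P(r)$ is the largest $k$ realizing $\cM_P(r)$. It is nondecreasing in $r$.

For a closed Lipschitz path $\gamma$ with winding number function $\ind_\gamma$, let $\Phi_P(\gamma)=\int_{\RR^2}P\ind_\gamma$ be the \emph{flux} of $P$ through $\gamma$. Let $\cF_P(r)$ be the supremum of $|\Phi_P(\gamma)|$ over closed paths based at $0$ of length at most $r$. We shall use Rad\'o's inequality $\int|\ind_\gamma|\le{\rm length}(\gamma)^2/4\pi$ (see \cite{Oss}).

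On polynomials of degree at most $d$, the norms $\cM_P(r)$, $\cS_P(r')$, and $\cF_P(r')/r'^2$ are equivalent, with constants depending only on $d$ and $r'/r$. They are thus interchangeable when multiplied by $o(1)$.

For $p$ near $q_0$, let $P^p$ be the Taylor polynomial of degree $d$ at $0$ of $\xi\mapsto B(e^{\xi_1Y_1+\xi_2Y_2}p)$.

\begin{lemma}\label{l:approx}
Let $\gamma$ be a Lipschitz path from $0$ to $\xi$ of length at most $r$, and let $p'$ be the endpoint of the lift of $x(p)+\gamma$ starting from $p$. Then, with $P=P^p$,
\[B(p')=P(\xi)+o(1)\cM_P(r).\]
If $\gamma$ is closed, then
\[z(p')-z(p)=\Phi_P(\gamma)+o(1)\,r^2\cM_P(r).\]
\end{lemma}
\begin{pf}
We have $[Y_i,f\partial_z]=(Y_if-f\partial_zA_i)\partial_z$. By the assumption on the step, some derivative $Y_{i_1}\cdots Y_{i_k}B$ with $k\le d$ is therefore nonzero at $q_0$. Take $k$ minimal. Exchanging two consecutive fields changes this derivative by $Y_{i_1}\cdots Y_{i_j}(Bg)$, with $g$ smooth and $j\le k-2$, which vanishes at $q_0$. The derivatives of order $k$ at $q_0$ are thus symmetric, and $P^{q_0}_k\neq0$. By continuity, $r^d=O(\cM_P(r))$ uniformly in $p$.

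Use the coordinates
\[(\xi,\zeta)\mapsto e^{\xi_1Y_1+\xi_2Y_2}(x(p),z(p)+\zeta).\]
In them $x=x(p)+\xi$ and $Y_i=\partial_{\xi_i}+\tilde A_i\partial_\zeta$, and $z=z(p)+\zeta$ when $\xi=0$. The rays $\zeta={\rm const}$ issuing from $\xi=0$ are horizontal, so $\tilde A$ is orthogonal to $\xi$. Hence $\tilde A$ and $\partial_\zeta\tilde A$ are parallel, and $[Y_1,Y_2]=\tilde B\partial_\zeta$ with $\tilde B=\partial_{\xi_1}\tilde A_2-\partial_{\xi_2}\tilde A_1$. By Poincar\'e's homotopy formula, horizontal curves satisfy
\be\label{eq:gauge}
\dot\zeta=(\xi_1\dot\xi_2-\xi_2\dot\xi_1)\int_0^1\tau\tilde B(\tau\xi,\zeta)\,d\tau.
\ee
Moreover $B=\tilde B\,\partial z/\partial\zeta=(1+O(|\xi|))\tilde B$. Since $r^{d+1}=O(r\cM_P(r))$, for $|\xi|\le r$ both $B$ and $\tilde B$ equal
\[P(\xi)+O(r\cM_P(r)+|\zeta|).\]
Then \eqref{eq:gauge} gives $\max|\zeta|=O(r^2)(\cM_P(r)+\max|\zeta|)$ along the lift, that is, $\zeta=O(r^2\cM_P(r))$. This proves the first formula. The second follows from \eqref{eq:gauge} and Green's formula.
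\end{pf}

\subsection{A cut-and-correct optimality condition}

Fix a time-optimal trajectory $q=(x,z)$ on $[0,T']$, $T'\le T$, and one of its extremal lifts. Write $P^t=P^{q(t)}$ and $m_k=\max_t|P^t_k|$, and set
\[\cM(r)=\max_km_kr^k,\qquad \cS(r)=\max_t\cS_{P^t}(r).\]
Let $\nu(r)\in\{0,\dots,d\}$ be the largest index realizing $\cM(r)$. It is nondecreasing, and for $r\le R$
\be\label{eq:growth}
(R/r)^{\nu(r)}\le\frac{\cM(R)}{\cM(r)}\le(R/r)^{\nu(R)}.
\ee
We also have
\be\label{eq:sum}
\cS(r)\le\sum_km_kr^k\le2\cM(2r).
\ee
If $|t-t'|\le r$ and $|\xi|\le Cr$, then
\be\label{eq:base}
P^{t'}(\xi)=P^t(\xi+x(t')-x(t))+o(1)\cM(r),
\ee
because, by Lemma~\ref{l:approx}, both polynomial values approximate $B(e^{\xi_1Y_1+\xi_2Y_2}q(t'))$.

We say that $I=[a,b]\subset[0,T']$, $a<b$, is \emph{almost closed} if
\[|x(b)-x(a)|\le|I|/20.\]
In this case $\gamma_I$ denotes the closed path that follows $x(\cdot)-x(a)$ on $I$ and returns along the chord. Its length is at most $1.5|I|$. We denote by $E(I)$ the change of height along the lift of $x(a)+\gamma_I$ starting from $q(a)$.

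\begin{lemma}\label{l:cut}
(a) If $I$ is almost closed and has length $\ell$, then $|E(I)|\le\ell^2\cS(0.3\ell)$.

(b) Let $I_1,\dots,I_K$ be almost closed intervals with disjoint interiors and total length $L$, and let $t_*$ lie in none of their interiors. Then, for $0<R\le L$,
\[\cF_{P^{t_*}}(0.9R)\le3\sum_j|E(I_j)|.\]
\end{lemma}
\begin{pf}
(a) A closed path that winds around a point at distance $\varrho$ from it has length at least $2\pi\varrho$. So if $\ind_{\gamma_I}(\xi)\ne0$, then $x(a)+\xi$ is within $1.5\ell/2\pi+\ell/40<0.3\ell$ of some $x(t)$, $t\in I$. By \eqref{eq:base}, $|P^a(\xi)|\le(1+o(1))\cS(0.3\ell)$. Since $\int|\ind_{\gamma_I}|\le\ell^2/5$, the estimate follows from Lemma~\ref{l:approx}.

(b) Suppose that $F=\cF_{P^{t_*}}(0.9R)>3\sum_j|E(I_j)|$. By Lemma~\ref{l:approx}, there is a closed path $\gamma$ based at $0$, of length at most $0.9R$, such that the lifts from $q(t_*)$ of $x(t_*)+\gamma$ and of its reverse change the height by more than $F/2$ and by less than $-F/2$, respectively. For $\sigma\in[0,1]$, let $\gamma_\sigma=\sigma\gamma$ and let $\gamma_{-\sigma}$ be its reverse.

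Modify the planar path $x(\cdot)$ by replacing each arc $x|_{I_j}$ with its chord and inserting $x(t_*)+\gamma_\sigma$ at $t_*$. Lift the result from $q(0)$. To compute the final height, make these changes one at a time, starting from the last. The change on $I_j$ adds $-(1+o(1))E(I_j)$ to it. The insertion adds $1+o(1)$ times the change of height produced by $\gamma_\sigma$ from $q(t_*)$. The total is positive for $\sigma=1$ and negative for $\sigma=-1$. By continuity, for some $\sigma$ the lift ends at $q(T')$.

The unmodified portions are shifted vertically by $O(L^2)$. The new curve can therefore be run in time at most
\[T'-L+(1+o(1))(L/20+0.9L)+O(L^2)<T',\]
which contradicts optimality.
\end{pf}

\section{Bound on the number of turns}\label{s:bound}

We can now state the main result.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ with the following property. Let $\dim M=3$, let $U$ be a centrally symmetric convex body, and let $\Omega$ be compactly contained in $M$. Assume that at every point of $\overline\Omega$ the fields $X_1,X_2$ are linearly independent and the step is at most $s$. Then there exists $T>0$ such that, for every time-optimal trajectory $q:[0,T']\to\Omega$ of \eqref{eq:sys} with $T'\le T$:
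\begin{itemize}
\item[(i)] every normal extremal lift satisfies $\rot(\phi)\le Cs$;
\item[(ii)] if the control is continuous, then $\rot(u)\le Cs$;
\item[(iii)] if $U=[-1,1]^2$ and $q(\cdot)$ is alternating, then it has at most $Cs$ arcs.
\end{itemize}
\end{theorem}

The proof rests on a count of the almost closed intervals. We call \emph{scales} the numbers $2^{-j}T'$, $j\ge0$. For a scale $r$, let $K(r)$ be the largest number of almost closed intervals with disjoint interiors and lengths in $(r/2,r]$.

\begin{lemma}\label{l:count}
The sum of $K(r)$ over all scales is at most $Cs$.
\end{lemma}

To prove it we have to compare $\cM$, $\cS$, and $\cF$ with constants governed by the central index rather than by the degree. We use two classical facts.

The first is the two-constants theorem (see \cite{Ran}). Let $g$ be holomorphic on a bounded domain, continuous up to the boundary, and bounded by $G$. If $|g|\le G'\le G$ on a boundary set whose harmonic measure at $\tau$ is at least $\kappa$, then $|g(\tau)|\le G'^{\kappa}G^{1-\kappa}$.

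The second is Bernstein's inequality (see \cite{BE}). A real trigonometric polynomial of degree $N$ satisfies $\max|g'|\le N\max|g|$. An algebraic one on $[-a,a]$ satisfies $|g'(\tau)|\le N\max|g|/\sqrt{a^2-\tau^2}$.

\begin{lemma}\label{l:poly}
(a) For every $r>0$, $\cM(r)\le C^{1+\nu(4r)}\cS(r)$.

(b) If a polynomial $P$ satisfies $\cM_P(2r)\le e^n\cS_P(0.4r)$ for some $n\ge1$, then
\[\cF_P(0.9r)\ge c\,r^2\cS_P(0.4r)/n.\]
\end{lemma}
\begin{pf}
(a) Let $k=\nu(r)$. Choose $t$ and a unit vector $v$ with $|P^t_k(v)|=m_k$, and set $g(\tau)=P^t(\tau v)$ for complex $\tau$. Then $|g|\le\cS(r)$ on $[-r,r]$, and $|g|\le2\cM(4r)$ for $|\tau|\le2r$, by \eqref{eq:sum}. On the circle $|\tau|=r$, the harmonic measure of $[-r,r]$ in the slit disc of radius $2r$ is at least an absolute $\kappa>0$. Cauchy's estimate and the two-constants theorem give
\[\cM(r)\le\max_{|\tau|=r}|g|\le\cS(r)^\kappa(2\cM(4r))^{1-\kappa}.\]
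We conclude by using $\cM(4r)\le4^{\nu(4r)}\cM(r)$.

(b) By scaling, assume that $r=1$ and $\cS_P(0.4)=1=|P(\xi_0)|$, with $|\xi_0|\le0.4$. Let $\tilde P$ be the truncation of $P$ at degree $N=\lceil(n+3)/\log2\rceil$. On the unit disc, $|P-\tilde P|\le e^n2^{-N}\le0.1$.

Let $D_0$ be the closed disc of center $\xi_0$ and radius $\varrho=0.01$. Set $w=1-|\xi-\xi_0|^2/\varrho^2$ and $Q=w\tilde P$. The maximum $G\ge0.9$ of $|Q|$ on $D_0$ is attained at a point $\xi_1$, and we put $w_1=w(\xi_1)\in(0,1]$. Bernstein's inequality on the chords of $D_0$ gives
\[|\nabla Q|\le(N+2)G/(\varrho\sqrt w).\]
Let $D_1$ be the disc of center $\xi_1$ and radius $\varrho_1=\varrho w_1/(4N+8)$. On $D_1$ we have $|w-w_1|\le w_1/2$, so $D_1\subset D_0$ and $|Q|\ge G/2$. Hence $|P|\ge0.3/w_1-0.1\ge0.2/w_1$ on $D_1$.

Now go straight from $0$ to $\partial D_1$, run $\lfloor0.08/2\pi\varrho_1\rfloor$ times around $D_1$, and return along the same segment. This path has length at most $0.9$, and its flux has modulus at least $c\varrho_1/w_1\ge c/n$.
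\end{pf}

{\bf Proof of Lemma~\ref{l:count}.}
We first sum over the scales where $K(r)$ is large. We then show that $K(r)\neq0$ for at most $Cs$ scales.

\emph{Step 1: scales with many almost closed intervals.}
Let $\Lambda_0\ge2$ be a power of two, to be fixed below, and suppose that $K=K(r)\ge4\Lambda_0$. Since $Kr/2<T'$, there is a unique scale $R$ with
\be\label{eq:R}
Kr/8<R\le Kr/4.
\ee
Set $n(R)=1+\nu(2R)$. By \eqref{eq:growth} and Lemma~\ref{l:poly}(a),
\be\label{eq:MS}
\cM(2R)\le e^{Cn(R)}\cS(0.4R).
\ee
Choose $t_*$ such that $\cS_{P^{t_*}}(0.4R)=\cS(0.4R)$. Among $K$ intervals realizing $K(r)$, discard the one whose interior contains $t_*$, if there is one. The others have total length at least $(K-1)r/2\ge R$. Lemmas~\ref{l:poly}(b) and~\ref{l:cut} yield
\[cR^2\cS(0.4R)/n(R)\le3Kr^2\cS(0.3r),\]
and hence
\be\label{eq:key}
K\,\cS(0.4R)\le Cn(R)\,\cS(0.3r).
\ee
In particular $K\le Cn(R)$.

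Since $K\ge\Lambda_0$ and $2R/\Lambda_0\ge r$, we obtain from \eqref{eq:growth}, \eqref{eq:MS}, \eqref{eq:key}, and \eqref{eq:sum} that
\[\Lambda_0^{n(R/\Lambda_0)}\cM(r)\le K\cM(2R)\le e^{C_1n(R)}\cM(r),\]
where $C_1$ is absolute and independent of $\Lambda_0$. Fix $\Lambda_0\ge e^{2C_1}$. Then $n(R/\Lambda_0)\le n(R)/2$, and therefore
\[K(r)\le C\big(n(R)-n(R/\Lambda_0)\big).\]
The scales $r$ associated with a given $R$ by \eqref{eq:R} satisfy $4R/r\le K(r)<8R/r$. The sum of their $K(r)$ is thus at most four times its largest term. The sum over $R$ telescopes, and
\be\label{eq:many}
\sum_{r:\,K(r)\ge4\Lambda_0}K(r)\le Cd\log_2\Lambda_0.
\ee

\emph{Step 2: scales where the central index is constant.}
Let $\Lambda\ge500$ be a large absolute constant. Suppose that $I=[a,b]$ is almost closed, has length $\ell$, and that $\nu\equiv k$ on $[\ell/\Lambda,\Lambda\ell]$. We claim that the lift is normal and
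\be\label{eq:claim}
1/10\le|\mu|m_0\ell\le C.
\ee
To simplify the formulas, replace $x$ by $(x-x(a))/\ell$ and each $P^t(\xi)$ by $P^t(\ell\xi)/\cM(\ell)$. Set $E=E(I)/(\ell^2\cM(\ell))$. In these units,
\be\label{eq:dom}
m_k=1,\qquad m_j\le\Lambda^{-|j-k|}.
\ee

We first bound $|E|$ from below. Choose $t_0$ and a unit vector $v_0$ with $|P^{t_0}_k(v_0)|=1$. By \eqref{eq:dom}, $|P^{t_0}(100v_0)|\ge100^k/2$. Let $t_*=t_0$ if $t_0\notin I$, and $t_*=a$ otherwise. By \eqref{eq:base}, there are a unit vector $v$ and $\tau_0\in[98,102]$ such that $|P^{t_*}(\tau_0v)|\ge100^k/3$.

By \eqref{eq:dom}, the function $g(\tau)=\tau^{-k}P^{t_*}(\tau v)$ is bounded by $3$ on the annulus $2/\Lambda\le|\tau|\le\Lambda/2$. Slit the annulus along $[0.38,0.4]$. As $\Lambda\to\infty$, the harmonic measure of the slit tends to $1$ uniformly on $[98,102]$, since the two circles shrink to the polar set $\{0,\infty\}$. We may thus assume that it is at least $1/2$ there. The two-constants theorem gives
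\[\max_{[0.38,\,0.4]}|g|\ge\frac{|g(\tau_0)|^2}{3}\ge\frac1{27}\Big(\frac{100}{102}\Big)^{2k}.\]
Since $0.38\,(100/102)^2>1/3$, we get $\cS_{P^{t_*}}(0.4)\ge3^{-k}/27$. Also $\cM_{P^{t_*}}(2)\le2^k$, so Lemma~\ref{l:poly}(b) applies with $n=4(k+1)$. Both parts of Lemma~\ref{l:cut}, together with \eqref{eq:dom}, now give
\[\frac{c\,3^{-k}}{k+1}\le|E|\le\cS(0.3)\le3\,(0.3)^k.\]
Since $0.3<1/3$, there are absolute constants $k_0$ and $c_0>0$, independent of $\Lambda$, such that
\be\label{eq:Elow}
k\le k_0,\qquad |E|\ge c_0.
\ee

In the rest of this step, $\eps$ denotes any quantity bounded by $C/\Lambda+o(1)$. By \eqref{eq:dom} and $k\le k_0$, we have $P^t=P^t_k+\eps$ on the disc of radius $2$. The path $\gamma_I$ lies in the unit disc.

Suppose that $k\ge1$, and let $Q=P^a_k$. By \eqref{eq:base},
\[Q(\xi+x(t))-P^t_k(\xi)=\eps,\qquad t\in I,\ |\xi|\le1.\]
The left-hand side is a polynomial in $\xi$ of degree at most $k_0$, and its component of degree $k-1$ is $\la\nabla Q(\xi),x(t)\ra$. Hence $\la\nabla Q(\xi),y\ra=\eps$ for $|\xi|\le1$ and all $y$ in the convex hull of $x(I)$. Taking $\xi=y$ and using Euler's identity, we find that $Q=\eps$ on this convex hull, and so $P^a=\eps$ there. Outside it $\ind_{\gamma_I}$ vanishes. Lemma~\ref{l:approx} gives $E=\eps$, which contradicts \eqref{eq:Elow} for $\Lambda$ large.

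Thus $k=0$. Then $B\not\equiv0$ along $q(\cdot)$, so the lift is normal. By Lemma~\ref{l:approx},
\[E=P^a(0)\int\ind_{\gamma_I}+\eps,\]
and $|\int\ind_{\gamma_I}|\le\max_I|x|$. Both $|P^a(0)|$ and $\max_I|x|$ are at most $1$, so by \eqref{eq:Elow} both are at least $c_0/2$.

Return to the original units. We have shown that $\beta=B(q(a))$ satisfies $|\beta|\ge c_0m_0/2$ and that $|x(t)-x(a)|\ge c_0\ell/2$ for some $t\in I$. By Lemma~\ref{l:approx}, $B(q(\cdot))=(1+\eps)\beta$ on $I$. The first inequality in \eqref{eq:claim} holds because \eqref{eq:weak} fails on an almost closed interval. The second follows, for $\Lambda$ large, from \eqref{eq:strong} on $[a,t]$. This proves the claim.

\emph{Step 3: conclusion.}
By Step 2, every scale with $K(r)\ne0$ is within an absolute factor either of $1/(|\mu|m_0)$ or of one of the at most $d$ jump points of $\nu$. There are at most $C(d+1)$ such scales. Each of those not covered by \eqref{eq:many} contributes less than $4\Lambda_0$. This proves Lemma~\ref{l:count}.

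\medskip

{\bf Proof of Theorem~\ref{t:main}.}
By compactness of $\overline\Omega$, it is enough to work near a point $q_0$. Item (iii) follows from (i) and \eqref{eq:alt}. If there is a normal lift, (ii) also follows from (i), because $\la\phi,u\ra>0$.

Let then $v=\phi$ if the lift is normal, and $v=u$ if it is abnormal and $u$ is continuous. Restrictions of optimal trajectories are optimal, so it suffices to bound the increment of $\arg v$ between $0$ and $T'$.

\emph{Step 1: the secant map.}
Let $r_0$ be a small scale. On the triangle $\Delta=\{(a,b)\mid a\ge0,\ a+r_0\le b\le T'\}$, the map
\[V(a,b)=\frac{x(b)-x(a)}{b-a}\]
is Lipschitz, with $|\nabla V|\le C/(b-a)$. Fix a smooth one-form $\omega$ on $\RR^2$ that equals $d\arg\xi$ for $|\xi|\ge1/20$. Then $V^*d\omega$ vanishes at $(a,b)$ unless $[a,b]$ is almost closed.

Each almost closed interval of length in $(r/2,r]$ meets a member of a family realizing $K(r)$. Its left endpoint therefore lies in a set of measure at most $2rK(r)$. By Stokes' theorem and Lemma~\ref{l:count},
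\be\label{eq:stokes}
\Big|\int_{\partial\Delta}V^*\omega\Big|\le C\sum_rK(r)\le Cs.
\ee

For $r_0$ small enough, uniform continuity of $v$ gives
\[\la v(a),V(a,a+r_0)\ra\ge|v(a)|/2.\]
The integral of $V^*\omega$ along the side $b=a+r_0$ then differs by at most $\pi$ from the increment of $\arg v$ on $[0,T'-r_0]$. It remains to bound the integrals along the other two sides by $Cs$, independently of $r_0$. We treat the side $a=0$. The other one follows by reversing time.

\emph{Step 2: rotation around the initial point.}
Assume that $x(0)=0$, and let $P=P^0$. In the normal case define $\rho$ by $|\mu|\rho\cM_P(\rho)=1$, with $\rho=\infty$ if $\mu=0$. In the abnormal case set $\rho=0$.

Let $\Lambda\ge160$ be a new absolute constant. Call a scale $r>r_0$ \emph{regular} if $K(r)=0$, the index $\nu_P$ is constant on $[r/\Lambda,\Lambda r]$, and this interval does not contain $\rho$. By Lemma~\ref{l:count}, at most $Cs$ scales $r>r_0$ are not regular. For each of them, the part $b\in(r/2,r]$ of the side contributes at most $C$ to the integral.

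The regular scales form at most $Cs$ maximal blocks of consecutive scales. To a block we associate the time interval $\bigcup_r(r/2,r]$. On it $|x(t)|>t/20$, so the block contributes the increment of $\arg x$. All scales of a block have the same index $\nu_P=k$ and lie on the same side of $\rho$.

Suppose that the largest scale $r$ of the block satisfies $r<\rho/\Lambda$. By Lemma~\ref{l:approx}, on $[0,r]$ we have $|B(q(t))|\le3\cM_P(4r)\le3\cM_P(\rho)$. So $|\mu|\int_0^r|B|\le3/\Lambda$. By \eqref{eq:weak}, $x$ stays in a half-plane, and the block contributes at most $\pi$.

Suppose now that $r>\Lambda\rho$ throughout the block. Fix a unit vector $\xi_0$ with $|P_k(\xi_0)|=|P_k|$. We show that each passage of $x$ through the ray of $\xi_0$ produces an almost closed interval.

Let $x(t)=\tau\xi_0$, with $\tau>0$, $t\in(r/2,r]$, and $r$ in the block. Then $r/40\le\tau\le2t$. For a small absolute $\delta\le1/4$, set
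\[h=\frac{\delta\tau}{k+1},\qquad J=[t-h,t],\qquad\beta=P_k(\tau\xi_0).\]
Then $J\subset[t/2,t]$, and on $J$ we have $|x-\tau\xi_0|\le2h$ and $r/80\le|x|\le2r$. Bernstein's inequality gives
\[|\nabla P_k(\xi)|\le\sqrt2\,k|P_k||\xi|^{k-1},\]
so $|P_k(x)-\beta|\le C\delta|\beta|$ on $J$. Since $r$ is regular,
\[|P_j||x|^j\le(80/\Lambda)^{|j-k|}|P_k||x|^k\quad\mbox{on }J.\]
By Lemma~\ref{l:approx}, we obtain on $J$
\[|B(q(\cdot))-\beta|\le(C\delta+C/\Lambda+o(1))|\beta|.\]
For $\delta$ small and $\Lambda$ large this is impossible in the abnormal case, where $B\equiv0$. In the normal case, $r/\Lambda>\rho$ implies $|\mu||P_k|(r/\Lambda)^{k+1}\ge1$, whence
\[|\mu\beta|h\ge\frac{\delta(\Lambda/40)^{k+1}}{k+1}\ge\frac{\delta\Lambda}{40}.\]
Choosing first $\delta$ and then $\Lambda$, we deduce from \eqref{eq:strong} that $J$ is almost closed.

If the increment of $\arg x$ over the block exceeds $2\pi N$ in modulus, then $\arg x$ takes $N$ distinct values congruent to $\arg\xi_0$. The corresponding intervals $J$ are disjoint, because $\arg x$ varies by less than $\pi$ on each of them. Intervals from different blocks are also disjoint, since $J\subset[t/2,t]$ and two blocks are separated by at least one scale. By Lemma~\ref{l:count} there are at most $Cs$ intervals $J$ in all.

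The blocks thus contribute at most $Cs$ in total. Together with \eqref{eq:stokes}, and letting $r_0\to0$, this proves Theorem~\ref{t:main}.

\medskip

Under a sign condition, the theorem also controls the unsigned rotation.

\begin{corollary}
In the setting of Theorem~\ref{t:main}, and for $T$ small enough, assume that $q(\cdot)$ has a normal lift and that $\det(X_1,X_2,X_{12})$, computed in a chart, does not change sign along it. If $U$ is the square, then $q(\cdot)$ splits into at most $Cs$ pieces, on each of which one input is constantly $1$ or $-1$. If $U$ is the unit disc, then $\int_0^{T'}|\dot u|\,dt\le Cs$.
\end{corollary}
\begin{pf}
By \eqref{eq:phi}, $\theta=\arg\phi$ satisfies $\dot\theta=\phi_{12}/|\phi|^2$. By \eqref{eq:phi12}, this is a term of constant sign plus $O(1)$. Hence $\int|\dot\theta|\le\rot(\phi)+o(1)$. For the disc, $u=\phi$. For the square, one of $\phi_1,\phi_2$ has no zero on any interval where $\theta$ varies by less than $\pi/2$.
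\end{pf}

\begin{remark}
Suppose that $X_i=\partial_{x_i}+A_i(x)\partial_z$ on $\RR^3$ and that $B$ is a nonzero polynomial of degree $d$. This is Dido's problem with area density $B$. All the error terms above then vanish identically. The conclusions of Theorem~\ref{t:main} thus hold with $s=d+2$ for optimal trajectories of any duration.
\end{remark}

\section{Sharpness of the bound}

\begin{theorem}\label{t:sharp}
Let $M=\RR^3$ and $U=[-1,1]^2$. In the statements below, $X_1,X_2$ are everywhere independent, and the trajectories can be taken arbitrarily short and arbitrarily close to the origin.
\begin{itemize}
\item[(a)] For every even $s\ge4$ there is a polynomial system, of step $s$ at the origin, with alternating time-optimal trajectories having at least $2(s-1)/\pi$ arcs.
\item[(b)] The same system has alternating trajectories with any prescribed number of arcs, each of which is optimal among the trajectories contained in an open neighborhood of it.
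\item[(c)] There is a smooth system of step at most $5$ with time-optimal bang-bang trajectories along which each of $u_1,u_2$ switches arbitrarily many times.
\end{itemize}
\end{theorem}
\begin{pf}
In this proof $(x,y,z)$ are the coordinates of $\RR^3$. The admissible velocities form the convex hull of $\pm X_+,\pm X_-$.

Let $\psi$ be smooth on an open set $\mathcal{O}$, with $|X_\pm\psi|\le1$. A trajectory in $\mathcal{O}$ along which $\dot\psi=1$ is optimal among those contained in $\mathcal{O}$. Moreover $d\psi$ is a normal extremal lift of it, because the function $X(u(t))\psi$ has a maximum at $q(t)$. Since $\phi_1\pm\phi_2=X_\pm\psi$, the bang arcs are the intervals where $|X_+\psi|\ne|X_-\psi|$.

We start with (b). Let $n=s-1$ and $\alpha=\sin(\pi/2n)$. Since $n$ is odd, $\cT(\tau)=\sin(n\arcsin\tau)$ is, up to sign, the Chebyshev polynomial of degree $n$. It satisfies $|\cT|\le1$ on $[-1,1]$ and increases from $-1$ to $1$ on $[-\alpha,\alpha]$. Consider the polynomial fields
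\begin{align*}
X_+&=\partial_x-\alpha z^n\partial_y-z^n\cT(y/z)\,\partial_z,\\
X_-&=\partial_y+\alpha z^n\partial_x+z^n\cT(x/z)\,\partial_z.
\end{align*}
For the weights $(1,1,n+1)$, their leading parts are $\partial_x-\kappa y^n\partial_z$ and $\partial_y+\kappa x^n\partial_z$, with $\kappa\neq0$. So the step at the origin is $n+1=s$.

On $\mathcal{O}=\{\max(|x|,|y|)<z\}$, the function $\psi=z^{1-n}/(1-n)$ satisfies
\[X_+\psi=-\cT(y/z),\qquad X_-\psi=\cT(x/z).\]
Consider the pyramid $\max(|x|,|y|)=\alpha z$, $z>0$. The fields $X_+,X_-,-X_+,-X_-$ are tangent to its faces $y=-\alpha z$, $x=\alpha z$, $y=\alpha z$, $x=-\alpha z$, respectively, and each gives $\dot\psi=1$ on its face. Following them in this order produces an alternating trajectory that spirals up the pyramid. If it starts at height $z_0\to0$, it crosses any fixed number of faces, each in time $(2\alpha+o(1))z_0$. This proves (b).

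For (a), let $N$ be the largest integer smaller than $1/\alpha-1$. Take a piece of the spiral made of $N$ complete arcs and two end arcs of duration $z_0^2$. Its duration is $(2\alpha N+o(1))z_0$. Any competitor of smaller duration satisfies $z=(1+o(1))z_0$ and $|\dot x|,|\dot y|\le1+o(1)$. To leave $\mathcal{O}$ and return to the pyramid, it would need time at least $(2-2\alpha-o(1))z_0$. Since $\alpha N<1-\alpha$, the piece is time-optimal for $z_0$ small. It has $N+2\ge1/\alpha\ge2n/\pi$ arcs.

For (c), let $\chi$ be a smooth function supported in $[0.8,1.2]$ and equal to $1$ on $[0.9,1.1]$. For $j\ge1$ set $g_j=2^{-j^2}$ and $f_j=(4jg_j)^4$. The functions
\[g(x)=\sum_jg_j\chi(2^jx),\quad f(x)=\sum_jf_j\chi(2^jx)\cos(4^j\pi x)\]
are smooth, because $g_j$ and $f_j$ decay faster than any exponential. Define
\[X_+=\partial_x-(y^2-g(x)^2)^2\partial_z,\qquad X_-=\partial_y+f(x)\partial_z.\]
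Since ${\rm ad}_{X_-}^4X_+=-24\partial_z$, the step is at most $5$.

On $\mathcal{O}=\{|2^jx-1|<0.1,\ |y|<4jg_j\}$, the function $\psi=x+z/f_j$ satisfies
\begin{align*}
X_+\psi&=1-(y^2-g_j^2)^2/f_j\in[0,1],\\
X_-\psi&=\cos(4^j\pi x).
\end{align*}
Start from $(2^{-j},-g_j,0)$. For $i=0,\dots,j-1$, follow $(-1)^iX_-$ for time $2g_j$ and then $X_+$ for time $4^{-j}$. For $j$ large this trajectory lies in $\mathcal{O}$, is bang-bang, and satisfies $\dot\psi=1$. Each input switches at least $j-1$ times along it.

A faster competitor satisfies $|\dot x|+|\dot y|\le1$ and increases $x$ by $j4^{-j}$. The total variation of $y$ along it is thus at most $2jg_j$, and that of $x$ at most $j(4^{-j}+2g_j)$. For $j$ large it stays in $\mathcal{O}$, which is impossible.
\end{pf}

\section{Conclusion}

For two independent bracket-generating vector fields in dimension three, we showed that the net number of turns of the switching functions along a short normal time-optimal trajectory is at most linear in the step. The constant depends neither on the system nor on the symmetric convex control set. For the square, the linear order is attained. Among the features of the contact case found in \cite{Sig}, the bound on alternating arcs thus survives every degeneracy of finite step, while the bound on all bang-bang trajectories with two switching inputs does not.

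We did not try to optimize $C$, and for $s=2$ our argument does not recover the exact value five. The best constant, and the behavior near points where $X_1$ and $X_2$ are parallel, are not determined here.

\end{document}
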